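\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{On the Universality of the Non-Singularity of Random Matrices
with Independent Rows}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times n$ real or complex random matrix with independent rows,
each of which lies in any given subspace of codimension $b$ with probability at
most $\kappa^{b}$. We prove that, for every $k$, its corank is at least $k$
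with probability at most $\kappa^{ckn}$, provided that
$n\log(1/\kappa)\geq C\log^{3}n$. Here $c$ and $C$ are absolute constants. The
hypothesis on the rows holds when the entries are independent and their
distribution functions have no jump bigger than $\kappa$, but it also allows
strong dependence within a row. There is no assumption on the values or the
moments of the entries. The bound is optimal up to the value of $c$, and for
large $n$ it fails at $n\log(1/\kappa)=\log n$. No Littlewood--Offord
inequality is available in this generality. We use instead an incidence
inequality for points and subspaces, obtained from the second variation of an
extremal problem.

\textit{Key terms: }Corank, dependent entries, Ginibre ensemble, incidence
inequality, Odlyzko's lemma, radial isotropic position, random tensor, sparse
random matrix.
\end{abstract}

\section{Introduction and main results}

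Let $X_{1},\ldots,X_{n}$ be the rows of an $n\times n$ random matrix
$A_{n}=(\xi_{ij})$. The matrix is singular exactly when some row lies in the
span of the preceding ones. If the entries are independent and their
distribution functions have no jump bigger than $\kappa<1$, an observation of
Odlyzko \cite{Od88} gives
\begin{equation}
\Pr\{X_{i}\in V\}\leq\kappa^{\codim V}
\qquad\text{for every linear subspace }V. \label{Odl}
\end{equation}
This takes care of all the rows but the last few. For the last row it gives
only the constant $\kappa$. At that point the usual proofs bring in a second
tool, an inequality of Littlewood--Offord type for sums of independent random
variables.

Koml\'os \cite{Ko67,Ko68} proved that the probability of singularity tends to
zero for i.i.d.\ non-degenerate entries. For random signs, Kahn, Koml\'os and
Szemer\'edi \cite{KKS95} obtained an exponential bound, Tikhomirov \cite{Ti20}
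found the exact exponential rate, and Hu, Song and Wu \cite{HSW26} found the
asymptotics. For independent entries with different distributions, Bruneau and
Germinet \cite{BG09} obtained the rate $n^{-1/2}$. Manrique, P\'erez-Abreu and
Roy \cite{MPR14} obtained polynomial rates for Ginibre and Wigner matrices whose
distributions may change with $n$. They stressed that non-singularity should
depend only on the size of the biggest jump, and asked what happens when this
size tends to one. Exponential bounds that depend only on the biggest jump are
due to Bourgain, Vu and Wood \cite[Theorem 1.4]{BVW10} and, by another method,
to Hunter, Kwan and Sauermann \cite{HKS25}. For higher corank, a theorem of
Hunter, Kwan, Sauermann and Sawhney \cite{HKSS25} on random signs has been
extended as follows.

\begin{proposition}[Polavarapu \cite{Po26}]\label{Pol}
For each $\kappa\in(0,1)$ there is $c_{\kappa}>0$ such that, if the entries of
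$A_{n}$ are independent real random variables with jumps at most $\kappa$, then
\[
\Pr\{\rank(A_{n})\leq n-k\}\leq\exp(-c_{\kappa}kn),\qquad 1\leq k\leq n.
\]
\end{proposition}

\begin{remark}
a) Exponential bounds for Wigner matrices under the same hypothesis on the jumps
are given by Liang, Yu and Yu \cite{LYY26}.

b) These proofs use the independence of the entries of a row well beyond
(\ref{Odl}), through characteristic functions or concentration inequalities for
sums. Rows with dependent discrete entries have been treated in particular
models, such as $0/1$ vectors with a prescribed sum \cite{Ng13,JSS21} and tensor
powers of Boolean vectors \cite{Lu26}.
\end{remark}

In this paper we show that the second tool can be dispensed with. For
independent rows in $\mathbb{R}^{n}$ or $\C^{n}$, the estimate (\ref{Odl}) by
itself makes singularity exponentially unlikely.

\paragraph{1.1 Main results}

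For a random vector $X$ in a finite-dimensional complex vector space $E$, define
its \textit{subspace jump} by
\[
\kappa(X)=\sup_{V}\Pr\{X\in V\}^{1/\codim V},
\]
where $V$ runs over the linear subspaces other than $E$. Thus (\ref{Odl}) says
that $\kappa(X_{i})\leq\kappa$. For a real random vector it is enough to test
real subspaces, because the real vectors in a complex subspace of dimension $l$
form a real subspace of dimension at most $l$. Logarithms are natural.

\begin{theorem}[Universality of the non-singularity for independent rows]
\label{Main}
There are absolute constants $c,C>0$ with the following property. Let $n\geq2$
and $\kappa\in(0,1)$ satisfy
\begin{equation}
n\log(1/\kappa)\geq C\log^{3}n. \label{Range}
\end{equation}
Let $A_{n}$ be an $n\times n$ complex random matrix whose rows
$X_{1},\ldots,X_{n}$ are independent and satisfy $\kappa(X_{i})\leq\kappa$. Then
\begin{equation}
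\Pr\{\rank(A_{n})\leq n-k\}\leq\kappa^{ckn},\qquad 1\leq k\leq n.
\label{MainBound}
\end{equation}
\end{theorem}

The rows need not have the same distribution, and $\kappa$ may depend on $n$.
Condition (\ref{Range}) holds whenever $1-\kappa\geq C(\log^{3}n)/n$, and so for
any fixed $\kappa$ once $n$ is large. To our knowledge, even for fixed $\kappa$
it had not been shown that these hypotheses make the probability of singularity
tend to zero.

\begin{remark}
a) Let the entries be independent, equal to zero with probability $\kappa$ and
Gaussian otherwise. The first $k$ rows vanish with probability $\kappa^{kn}$, so
(\ref{MainBound}) is optimal up to the value of $c$, for every $\kappa$ and $k$.
If $n\log(1/\kappa)=\log n$, some row vanishes with probability at least
$1-e^{-1}$. So the right side of (\ref{Range}) cannot be lowered to $\log n$.

b) The field matters. A uniform vector in $\mathbb{F}_{q}^{n}$ satisfies
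(\ref{Odl}) with $\kappa=1/q$, yet $n$ independent such vectors are linearly
dependent with probability at least $1/q$.

c) It is not enough that each row satisfy (\ref{Odl}) conditionally on the
preceding rows. Take $X_{1},\ldots,X_{n-1}$ independent and Gaussian. Let
$X_{n}$ be Gaussian in their span with probability $\kappa$, and Gaussian in the
whole space otherwise. Then $A_{n}$ is singular with probability $\kappa$.

d) We do not determine the best value of $c$ or the best power of the logarithm
in (\ref{Range}). Wigner matrices, whose rows are dependent, are not covered.
\end{remark}

In terms of the jumps of the entries, Theorem \ref{Main} says that independence
within a row can be replaced by a bound on conditional jumps.

\begin{theorem}\label{Dep}
Let $n\geq2$ and $\kappa\in(0,1)$ satisfy (\ref{Range}), and let
$A_{n}=(\xi_{ij})$ be a complex random matrix with independent rows. Suppose
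that for all $i,j$, almost surely, the conditional distribution of $\xi_{ij}$
given $\xi_{i1},\ldots,\xi_{i,j-1}$ has no atom of mass greater than $\kappa$.
Then for every deterministic $n\times n$ matrix $M_{n}$,
\[
\Pr\{\rank(A_{n}+M_{n})\leq n-k\}\leq\kappa^{ckn},\qquad 1\leq k\leq n.
\]
\end{theorem}

\begin{remark}
a) A row may be any Markov chain whose initial and transition distributions have
atoms at most $\kappa$. It may also be an Ising model on any graph, at any
temperature, as long as the total strength of the interactions and the field at
each site is bounded.

b) For independent entries and large $n$ we recover Proposition \ref{Pol}, with
$c_{\kappa}$ of the right order $\log(1/\kappa)$. If the biggest jump is
$1-n^{\alpha-1}$ with $0<\alpha<1$, the regime discussed in \cite{MPR14}, the
probability of singularity is at most $\exp(-cn^{\alpha})$ for large $n$.

c) The Littlewood--Offord inequality fails under the hypothesis of Theorem
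\ref{Dep}. Let $\zeta_{0}=0$, let $\zeta_{1},\ldots,\zeta_{n}$ be independent
and uniform on $\{0,1\}$, and put $\xi_{j}=\zeta_{j}-\zeta_{j-1}$. All the
conditional jumps equal $1/2$, but $\xi_{1}+\cdots+\xi_{n}$ vanishes with
probability $1/2$.
\end{remark}

Since $\kappa$ may be close to one, Theorem \ref{Main} also applies to rows in
which most entries are determined by the others. Random tensors are an example.

\begin{proposition}\label{Ten}
Let $N\geq2$, $r\geq1$ and $\kappa\in(0,1)$ satisfy
$N(1-\kappa)^{r}\geq Cr^{4}\log^{3}N$. For $1\leq i\leq N^{r}$ let
$X_{i}=Y_{i1}\otimes\cdots\otimes Y_{ir}$, where all the $Y_{ij}$ are
independent random vectors in $\C^{N}$ with $\kappa(Y_{ij})\leq\kappa$. Then
\[
\Pr\{\dim\spn\{X_{1},\ldots,X_{N^{r}}\}\leq N^{r}-k\}
\leq\exp\left(-ckN(1-\kappa)^{r}/r\right),\qquad 1\leq k\leq N^{r}.
\]
\end{proposition}

Vershynin \cite{Ve20} proved that $(1-o(1))N^{r}$ such tensors are well
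conditioned when the factors have independent standardized subgaussian
coordinates and $r=o(\sqrt{N/\log N})$. Luh \cite{Lu26} reached the full
dimension for tensor powers of Boolean vectors of fixed degree.

We now describe the proof of Theorem \ref{Main}. The task is to show that the
rows rarely span a subspace $V$ which a further row is likely to hit. Following
the idea of \cite{KKS95}, we look for vectors that lie in $V$ more often than
the rows do. As in \cite{HKSS25}, the gain has to be exponential in the
codimension of $V$. In those papers the vectors are sparse versions of a row,
and the gain comes from Fourier analysis. Here they come from an optimal
reweighting of the distribution of a row. If no reweighting gains much, the
second variation at the optimum shows that $V$ and a random point of $V$ are
very weakly correlated. Over $\C$, so weak a correlation is possible only in a
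degenerate configuration. This is the content of Section 2. In Section 3 we pass
to the quotient by the vectors found and iterate, a step similar to the
recursion over matrices with fixed rows in \cite{HKS25}. Section 4 contains the
proofs of Theorem \ref{Dep} and Proposition \ref{Ten}.

\section{Preliminaries on Incidence Inequalities}

We first recall the radial isotropic position of Barthe \cite{Ba98} and Forster
\cite{Fo02}, with a proof of the version that we need. It is the only ingredient
that depends on the field. For an earlier use in incidence geometry, see Dvir
and Hu \cite{DH16}. In a space with a Hermitian inner product, $\Pi_{x}$ denotes
the orthogonal projection onto the line through $x\neq0$.

\begin{lemma}[Radial Isotropic Position]\label{LemFor}
Let $U$ be a complex vector space of dimension $l\geq1$. Let $\pi$ be a finitely
supported probability measure on $U\setminus\{0\}$ such that
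$\pi(U')<\dim U'/l$ for every subspace $U'$ other than $\{0\}$ and $U$. Then $U$
has a Hermitian inner product for which $\int\Pi_{x}\,d\pi(x)=\mathrm{Id}/l$.
\end{lemma}

\noindent\textbf{Proof.} Identify $U$ with $\C^{l}$ and consider
$\Phi(Q)=\int\log\langle Qx,x\rangle\,d\pi(x)$ on the positive definite matrices
of determinant one. Take a minimizing sequence, with eigenvalues
$\lambda_{1}\geq\cdots\geq\lambda_{l}$. Along a subsequence, the orthonormal
eigenbases converge to a basis $e_{1},\ldots,e_{l}$. Let
$U_{i}=\spn\{e_{i+1},\ldots,e_{l}\}$. For $x\in U_{i-1}\setminus U_{i}$ we have
$\langle x,e_{i}\rangle\neq0$, so
$\log\langle Qx,x\rangle\geq\log\lambda_{i}-\mathrm{O}(1)$ along the
subsequence. Since $\sum_{i}\log\lambda_{i}=0$, summation by parts gives
\[
\Phi(Q)\geq\sum_{i=1}^{l-1}\left(\frac{l-i}{l}-\pi(U_{i})\right)
\log\frac{\lambda_{i}}{\lambda_{i+1}}-\mathrm{O}(1).
\]
The coefficients are positive. Hence the ratios of the eigenvalues stay bounded,
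and the minimum is attained at some $Q$.

Use $\langle Qx,y\rangle$ as the inner product. If $B$ is self-adjoint for it
and has trace zero, differentiating $\Phi(Qe^{\varepsilon B})$ at
$\varepsilon=0$ gives $\int\tr(B\Pi_{x})\,d\pi=0$. So $\int\Pi_{x}\,d\pi$ is a
multiple of the identity, and its trace is one.\hfill$\blacksquare$

\medskip

Suppose we are given a measure $\mu$ on points and a family of subspaces, each
of mass $t$. On average, the span of $2j$ random points is contained in a
proportion $t^{2j}$ of the family. The next lemma says that some subspace of
dimension $2j$ does better by a large factor $\Gamma$, unless many members of
the family are far from transversal to a single large subspace.

\begin{lemma}[The Incidence Inequality]\label{LemInc}
Let $E$ be a complex vector space of dimension $q$, and let $1\leq m\leq q$ and
$2\leq j\leq q/4$ be integers. Let $\mu$ be a finitely supported probability
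measure on $E$ which gives mass at most $\delta$ to every subspace of dimension
at most $q/2$. Let $t>0$, and let $\nu$ be a finitely supported probability
measure on the subspaces $V$ of codimension $m$ with $\mu(V)\geq t$. Let
$\Lambda\geq1$ satisfy
\begin{equation}
\Lambda^{2}\delta\leq\frac{t}{12q},\qquad
\Gamma:=\Lambda^{j(j-1)m/(16q^{2})}\geq e. \label{IncPar}
\end{equation}
Suppose that, for some $\beta\in[1,\Gamma]$,
\begin{equation}
\nu\{V:V\supset F\}\leq\beta t^{2j}
\qquad\text{for every subspace $F$ of dimension }2j. \label{IncHyp}
\end{equation}
Then there is a subspace $U$ with $\dim U>q/2$ such that
\[
\nu\{V:\codim(U+V)>m/2\}\geq\frac{1}{128\beta}.
\]
\end{lemma}

\noindent\textbf{Proof.} Put
\[
p=1+\frac{(j-1)m}{16q^{2}},\qquad K=\beta^{1/(2j)},\qquad
\eta=\frac{\Lambda\delta}{t}.
\]
Then $1<p\leq2$, $\eta\leq1/(12q)$ and $\Gamma=\Lambda^{(p-1)j}$, so
\begin{equation}
K\Lambda^{1-p}\leq\Gamma^{-1/(2j)}\leq e^{-1/(2j)}\leq1-\frac{1}{q}.
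\label{Gap}
\end{equation}
By a \textit{weight} we mean a function $a$ from the support of $\mu$ to
$[0,\Lambda]$. We write $Ta(V)=\int_{V}a\,d\mu$, and $\|\cdot\|_{s}$ for the
norm of $L^{s}(\nu)$.

\smallskip
\textit{Step 1: a bound for all weights.} The span of fewer than $2j$ vectors
has $a\mu$-measure at most $\Lambda\delta=t\eta$. Choosing the vectors one at a
time, we see that the linearly independent $2j$-tuples in $V$ have
$(a\mu)^{\otimes2j}$-measure at least $(Ta(V)-t\eta)_{+}^{2j}$. We integrate
over $V$ and apply (\ref{IncHyp}) to the span of each tuple. This gives
$\|(Ta-t\eta)_{+}\|_{2j}\leq Kt\int a\,d\mu$, and therefore
\begin{equation}
\|Ta\|_{j}\leq\|Ta\|_{2j}\leq Kt\int a\,d\mu+t\eta. \label{AllW}
\end{equation}

\smallskip
\textit{Step 2: the optimal weight.} From now on $a$ is a weight that maximizes
\[
J(a)=\log\|Ta\|_{j}-\frac{1}{p}\int a^{p}\,d\mu.
\]
It exists by compactness, and $J(a)\geq J(1)\geq\log t-1/p$. Let
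$R=\|Ta\|_{j}$, $u=\int a^{p}\,d\mu$ and $S=\{x:a(x)=\Lambda\}$.

Define a random pair $(V,X)$ as follows. The subspace $V$ has distribution
$\tilde\nu=(Ta/R)^{j}\nu$. Given $V$, the point $X$ is chosen from the
normalized restriction of $a\mu$ to $V$. Let $\tE$ denote the corresponding
expectation and $\tilde\mu$ the distribution of $X$. For a real function $g$,
put $g_{V}=\tE(g(X)\mid V)$. For small $\varepsilon$,
\begin{equation}
J(a(1+\varepsilon g))-J(a)=\frac{1}{j}\log\tE(1+\varepsilon g_{V})^{j}
-\frac{1}{p}\int a^{p}\left[(1+\varepsilon g)^{p}-1\right]d\mu. \label{Var}
\end{equation}
The derivative at $\varepsilon=0$ is $\int g\,d\tilde\mu-\int ga^{p}\,d\mu$. The
value $a(x)$ can be multiplied by a factor slightly below one at every point,
and by a factor slightly above one outside $S$. Hence
\begin{equation}
\tilde\mu\{x\}\geq a(x)^{p}\mu\{x\}\quad\text{for all $x$, with equality if }
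x\notin S. \label{First}
\end{equation}
In particular $u\leq1$. From $J(a)\geq J(1)$ we get $R\geq te^{(u-1)/p}$. Since
$e^{u-1}\geq u$, it follows that
\begin{equation}
R\geq te^{u-1}\geq t/e\qquad\text{and}\qquad
R\geq tu^{1/p}\geq t\int a\,d\mu. \label{LowR}
\end{equation}
Now let $g$ vanish on $S$ and satisfy $\tE g(X)=0$. Both signs of $\varepsilon$
are then allowed, so the second derivative of (\ref{Var}) at zero is not
positive. By (\ref{First}) this derivative equals
$(j-1)\tE g_{V}^{2}-(p-1)\tE g(X)^{2}$. Thus
\begin{equation}
\tE g_{V}^{2}\leq\frac{m}{16q^{2}}\,\tE g(X)^{2}. \label{Second}
\end{equation}
(A computation of this kind relates hypercontractivity to maximal correlation;
see Ahlswede and G\'acs \cite{AG76}.)

\smallskip
\textit{Step 3: the set $S$ has small mass.} Let $\sigma=\tilde\mu(S)$ and
$\sigma'=\int_{S}a^{p}\,d\mu$. By (\ref{First}), $\sigma'\leq\sigma$ and
$1-u=\sigma-\sigma'$. The function $ye^{-y}$ increases on $[0,1]$, so
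(\ref{LowR}) gives
\[
\sigma R\geq t\sigma e^{\sigma'-\sigma}\geq t\sigma'.
\]
By Jensen's inequality,
$\|T(a\one_{S})\|_{j}^{j}=R^{j}\,\tE\big[((\one_{S})_{V})^{j}\big]
\geq(\sigma R)^{j}$. We apply (\ref{AllW}) to the weight $a\one_{S}$, whose
integral is $\Lambda^{1-p}\sigma'$, and use (\ref{Gap}):
\[
\sigma R\leq K\Lambda^{1-p}\,t\sigma'+t\eta
\leq\left(1-\frac{1}{q}\right)\sigma R+t\eta.
\]
Hence $\sigma\leq qt\eta/R\leq eq\eta<1/4$.

\smallskip
\textit{Step 4: the choice of $U$.} Let $\Omega=E\setminus(S\cup\{0\})$. By
(\ref{First}) and (\ref{IncPar}), and since $t\leq1$,
\begin{equation}
\tilde\mu(U'\setminus S)\leq\Lambda^{2}\delta\leq\frac{1}{12q}
\qquad\text{whenever }\dim U'\leq q/2. \label{SmallU}
\end{equation}
Taking $U'=\{0\}$ and using Step 3, we get $\tilde\mu(\Omega)\geq1/2$. Among the
non-zero subspaces that maximize $\tilde\mu(U\cap\Omega)/\dim U$, let $U$ be one
of least dimension. Put $l=\dim U$ and $w=\tilde\mu(U\cap\Omega)$. Comparing $U$
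with $E$ gives $w\geq l/(2q)$. Then (\ref{SmallU}) forces $l>q/2$, and so
$w>1/4$.

By the choice of $U$, Lemma \ref{LemFor} applies to the normalized restriction
of $\tilde\mu$ to $U\cap\Omega$. With the resulting inner product on $U$, define
\[
\Psi(x)=\Pi_{x}-\mathrm{Id}/l\quad\text{if }x\in U\cap\Omega,\qquad
\Psi(x)=0\quad\text{otherwise}.
\]
This function takes values in the real Hilbert space of self-adjoint operators
on $U$, with the Hilbert--Schmidt norm. It vanishes on $S$, and it satisfies
$\tE\Psi(X)=0$ and $\tE\|\Psi(X)\|^{2}\leq w$.

Let $w_{V}$ be the conditional probability, given $V$, that $X\in U\cap\Omega$.
Thus $\tE w_{V}=w$. The orthogonal complement of $U\cap V$ in $U$ has dimension
\[
b_{V}=l-\dim(U\cap V)=m-\codim(U+V).
\]
Every $\Pi_{x}$ with $x\in U\cap V$ vanishes on this complement. So
$\Psi_{V}=\tE(\Psi(X)\mid V)$ acts on it as multiplication by $-w_{V}/l$, and
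$\|\Psi_{V}\|^{2}\geq b_{V}w_{V}^{2}/l^{2}$. We apply (\ref{Second}) to each
coordinate of $\Psi$ in an orthonormal basis and add. Since
$(l/q)^{2}\leq l/q\leq2w$, we obtain
\[
\tE\left(b_{V}w_{V}^{2}\right)\leq\frac{ml^{2}}{16q^{2}}\,w\leq\frac{mw^{2}}{8}.
\]
By the Cauchy--Schwarz inequality,
$\tE(w_{V}\one_{\{b_{V}\geq m/2\}})\leq w/2$. Therefore the set
$\mathcal{B}=\{V:b_{V}<m/2\}=\{V:\codim(U+V)>m/2\}$ satisfies
$\tilde\nu(\mathcal{B})\geq w/2\geq1/8$.

\smallskip
\textit{Step 5: the return to $\nu$.} By (\ref{AllW}) and (\ref{LowR}),
$\|Ta\|_{2j}\leq(K+e\eta)R$. Using the Cauchy--Schwarz inequality once more,
together with $K\geq1$ and $2j\eta\leq1/24$, we find
\[
\frac{1}{64}\leq\tilde\nu(\mathcal{B})^{2}
\leq\nu(\mathcal{B})\left(\frac{\|Ta\|_{2j}}{R}\right)^{2j}
\leq\nu(\mathcal{B})\,\beta\,(1+e\eta)^{2j}\leq2\beta\,\nu(\mathcal{B}).
\]
\hfill$\blacksquare$

\section{Proofs in the case of independent rows}

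We will use the fact that the subspace jump does not increase on passing to a
quotient space. When vectors are added one at a time to a subspace, we call a
step \textit{idle} if the new vector lies in the current span. The first lemma
says that a large surplus of vectors is very likely to span. It will rule out
the subspace $U$ of Lemma \ref{LemInc}.

\begin{lemma}\label{LemSur}
Let $Y_{1},\ldots,Y_{r}$ be independent random vectors with
$\kappa(Y_{i})\leq\kappa$ in a space of dimension $q\leq\min\{r,n\}$. For every
integer $b\geq1$,
\[
\Pr\{\codim\spn\{Y_{1},\ldots,Y_{r}\}\geq b\}
\leq\left(en\,\kappa^{(r-q)/2}\right)^{b}.
\]
\end{lemma}

\noindent\textbf{Proof.} We may assume $b\leq q$. Put $\phi(b-1)=1$ and
$\phi(s)=\prod_{i=b}^{s}(1-b/(2i))^{-1}$ for $s\geq b$. Then
$1\leq\phi(s)\leq\exp(\sum_{i\leq n}b/i)\leq(en)^{b}$ for $s\leq q$.

After $i$ steps, let $s_{i}$ be the codimension of the span and $f_{i}$ the
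number of idle steps. We claim that $\kappa^{-bf_{i}/2}\phi(s_{i})$, stopped
when $s_{i}$ reaches $b-1$, is a supermartingale. Indeed, suppose the current
codimension is $s\geq b$, and put $y=\kappa^{s}$ and $\lambda=1-b/(2s)$. The
next step is idle with probability at most $y$. An idle step multiplies the
process by $\kappa^{-b/2}>1$, and any other step multiplies it by $\lambda<1$.
So the expected factor is at most
\[
y\kappa^{-b/2}+(1-y)\lambda=y^{\lambda}+(1-y)\lambda\leq1,
\]
by Bernoulli's inequality. On the event in the statement, the process is never
stopped and $f_{r}\geq r-q$. The lemma follows from Markov's
inequality.\hfill$\blacksquare$

\medskip

Until the last paragraph of this section, we assume that the distributions
$\mu_{1},\ldots,\mu_{n}$ of the rows have finite support. We write
\[
d=n\log(1/\kappa),\qquad\rho(V)=\max_{1\leq i\leq n}\mu_{i}(V).
\]
For a subspace $Z\subset\C^{n}$ and a set $I\subset\{1,\ldots,n\}$, the
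\textit{chain} of $(Z,I)$ is the increasing sequence of subspaces
\[
W_{r}(Z,I)=Z+\spn\{X_{i}:i\in I,\ i\leq r\},\qquad 0\leq r\leq n.
\]
Let $V_{m}(Z,I)$ be its member of codimension $m$, if there is one. For an
integer $0\leq z\leq n$ and $\tau>0$, define
\begin{align*}
h_{m}(z,\tau)&=\sup_{\dim Z=z,\ I}
\Pr\{V_{m}(Z,I)\text{ exists and }\rho(V_{m}(Z,I))\geq\tau\},\\
H(z,\tau)&=1+\sum_{m=1}^{n}n^{m}h_{m}(z,\tau).
\end{align*}
Clearly $1\leq H(z,\tau)\leq n^{n+2}$. The next lemma provides the hypothesis
(\ref{IncHyp}).

\begin{lemma}\label{LemFix}
Let $Z\subset F$ be subspaces with $\dim F-\dim Z=s$, where $1\leq s<n$. Let
$m\geq1$ and $0<\tau\leq t$, and write $V=V_{m}(Z,I)$. Then
\[
\Pr\{V\text{ exists},\ V\supset F,\ \tau\leq\rho(V)\leq t\}
\leq2t^{s}H\left(\dim F,\frac{\tau}{2n}\right).
\]
\end{lemma}

\noindent\textbf{Proof.} Put $\tau'=\tau/(2n)$ and suppose that the event
occurs. If $V=W_{r}(Z,I)$, then also $V=W_{r}(F,I)$. At least $\dim V-\dim Z$
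indices of $I$ have been used by time $r$, and only $\dim V-\dim F$ of them
enlarge the chain of $(F,I)$. So at least $s$ of them are idle for that chain.
Let $D$ consist of the first $s$ such indices. The chains of $(F,I)$ and
$(F,I\setminus D)$ coincide, and for $i\in D$ we have
\[
X_{i}\in L_{i}:=W_{i-1}(F,I\setminus D)\subset V.
\]
The codimension of $L_{i}$ is
\[
m_{i}=\codim F-|\{i'\in I\setminus D:i'<i\}|\geq m.
\]
By this formula, $D$ determines the multiset $\{m_{i}:i\in D\}$, and the
multiset determines $D$. Let $M\geq m$ be the largest codimension of a member of
the chain of $(F,I)$ on which $\rho\geq\tau'$. Then $\rho(L_{i})\leq t$ for all
$i\in D$, and $\rho(L_{i})<\tau'$ when $m_{i}>M$.

Now fix possible values of $D$ and $M$, and let $f$ be the number of $i\in D$
with $m_{i}>M$. The subspaces $L_{i}$, and the event that $V_{M}(F,I\setminus D)$
exists and has $\rho\geq\tau'$, depend only on the rows outside $D$.
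Conditioning on these rows, we see that this choice of $D$ and $M$ contributes
at most
\[
h_{M}(\dim F,\tau')\,t^{s-f}(\tau')^{f}
\]
to the probability. For given $M$ and $f$, there are at most $n^{f}$ choices for
the part of the multiset above $M$. The rest is determined by the multiplicities
of $m+1,\ldots,M$, for which there are at most $(s+1)^{M-m}\leq n^{M}$ choices.
So the probability is at most
\[
t^{s}\sum_{M\geq m}n^{M}h_{M}(\dim F,\tau')
\sum_{f\geq0}\left(\frac{n\tau'}{t}\right)^{f}\leq2t^{s}H(\dim F,\tau').
\]
\hfill$\blacksquare$

\medskip

Combining these lemmas with the Incidence Inequality gives a recursion.

\begin{proposition}\label{Rec}
Assume (\ref{Range}) with $C$ large enough. Let $0\leq z\leq n/2$ and
$2\leq j\leq n/8$ be integers, let $e^{-d/16}\leq\tau\leq1$, and suppose that
\[
G:=\exp\left(\frac{dj^{2}}{512n^{2}}\right)\geq e.
\]
Then, with $B=128n^{2}d$, for every $m\geq1$,
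\[
h_{m}(z,\tau)\leq B\,G^{-m}H\left(z+2j,\frac{\tau}{2n}\right).
\]
\end{proposition}

\noindent\textbf{Proof.} Write $H'=H(z+2j,\tau/(2n))$ and $q=n-z\geq n/2$. Fix
$Z$ of dimension $z$ and a set $I$, and put $V=V_{m}(Z,I)$. Let $h$ be the
probability that $V$ exists and $\rho(V)\geq\tau$. We may assume $h>0$. Then
$\kappa^{m}\geq\tau$, so $m\leq n/16$.

At most $nd$ of the numbers $t=\tau(1+1/n)^{r}$, $r=0,1,\ldots$, are at most
one. Hence there are such a $t$ and an index $i$ for which the event
\[
\mathcal{E}=\{V\text{ exists and }t\leq\mu_{i}(V)\leq\rho(V)\leq t(1+1/n)\}
\]
has probability $\omega\geq h/(n^{2}d)$. It is enough to prove that
$\omega\leq128G^{-m}H'$.

Let $E=\C^{n}/Z$, let $\mu$ be the image of $\mu_{i}$ in $E$, and let $\nu$ be
the conditional distribution of $V/Z$ given $\mathcal{E}$. Since
$2(1+1/n)^{2j}\leq2e^{1/4}<3$, Lemma \ref{LemFix} shows that (\ref{IncHyp})
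holds with
\[
\beta=3H'/\omega\geq1.
\]
If $\beta>G^{m}$, then $\omega<3G^{-m}H'$ and we are done.

Suppose that $\beta\leq G^{m}$. We apply Lemma \ref{LemInc} with
$\delta=e^{-d/4}$ and $\Lambda=e^{d/16}$. This value of $\delta$ is admissible
because a subspace of $E$ of dimension at most $q/2$ has codimension at least
$n/4$. Also $j\leq q/4$, and
\[
\Lambda^{2}\delta=e^{-d/8}\leq te^{-d/16}\leq\frac{t}{12q},\qquad
\Gamma\geq\exp\left(\frac{d}{16}\cdot\frac{j^{2}m}{32n^{2}}\right)=G^{m}.
\]
We obtain a deterministic subspace $U\supset Z$ of $\C^{n}$, of codimension less
than $q/2$, such that
\[
\frac{\omega}{128\beta}\leq\Pr\{V\text{ exists and }\codim(U+V)>m/2\}.
\]
When $V$ exists, it contains the first $q-m$ rows indexed by $I$. Their number
exceeds the dimension of $\C^{n}/U$ by at least $q/2-m\geq n/8$. By Lemma
\ref{LemSur}, applied in $\C^{n}/U$ with $b=\lfloor m/2\rfloor+1$, the last
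probability is at most
\[
\left(en\,e^{-d/16}\right)^{b}\leq e^{-dm/64}\leq G^{-2m}.
\]
Therefore $\omega\leq128\beta G^{-2m}\leq128G^{-m}$.\hfill$\blacksquare$

\medskip

\noindent\textbf{Proof of Theorem \ref{Main}.} We first treat finitely supported
rows and $n\geq n_{0}$, where $n_{0}$ is a large absolute constant. The constant
$C$ is chosen after $n_{0}$. Put
\[
L=\lceil4\log n\rceil,\qquad j=\left\lfloor\frac{n}{8L}\right\rfloor,\qquad
j_{0}=\left\lfloor\frac{n}{8}\right\rfloor,\qquad\tau=e^{-d/32},
\]
and for $0\leq\ell\leq L$ put
\[
z_{\ell}=2j_{0}+2j\ell,\qquad\tau_{\ell}=\tau(2n)^{-\ell-1},\qquad
H_{\ell}=H(z_{\ell},\tau_{\ell}).
\]
We have $z_{\ell}\leq n/2$ and $j\geq\max\{2,n/(16L)\}$. By (\ref{Range}),
$\tau_{\ell}\geq e^{-d/16}$ and
\[
G=\exp\left(\frac{dj^{2}}{512n^{2}}\right)
\geq\exp\left(\frac{d}{2^{17}L^{2}}\right)\geq4n^{2}.
\]
This is where the third power of the logarithm is needed.

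Since $h_{m}\leq1$, Proposition \ref{Rec} gives, for $\ell<L$,
\[
h_{m}(z_{\ell},\tau_{\ell})\leq h_{m}(z_{\ell},\tau_{\ell})^{1/2}
\leq(BH_{\ell+1})^{1/2}(2n)^{-m}.
\]
Multiplying by $n^{m}$ and summing, we get
$H_{\ell}\leq1+(BH_{\ell+1})^{1/2}\leq2(BH_{\ell+1})^{1/2}$, that is,
\[
\frac{H_{\ell}}{4B}\leq\left(\frac{H_{\ell+1}}{4B}\right)^{1/2}.
\]
Now $H_{L}\leq n^{n+2}$ and $2^{L}\geq(n+2)\log n$, so $H_{0}\leq4eB$. We apply
Proposition \ref{Rec} once more, with $z=0$ and with $j_{0}\geq n/16$ in place
of $j$. For every $m\geq1$ it gives
\begin{equation}
h_{m}(0,\tau)\leq4eB^{2}\exp(-2^{-17}dm)\leq\exp(-2^{-18}dm). \label{Heavy}
\end{equation}

Suppose that $\rank(A_{n})\leq n-k$. Then every subspace
$W_{r}=\spn\{X_{1},\ldots,X_{r}\}$ has codimension at least $k$, and at least
$k$ steps are idle. Either $\rho(W_{r})\geq\tau$ for some $r$, or there are $k$
indices $i$ with $X_{i}\in W_{i-1}$ and $\rho(W_{i-1})<\tau$. We bound the first
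possibility by (\ref{Heavy}) and the second by successive conditioning:
\[
\Pr\{\rank(A_{n})\leq n-k\}\leq n\exp(-2^{-18}dk)+\binom{n}{k}\tau^{k}
\leq\exp(-2^{-19}dk).
\]
This is (\ref{MainBound}) with $c=2^{-19}$.

If $2\leq n<n_{0}$, we only use that there are $k$ idle steps at proper
subspaces. The probability is at most $(n\kappa)^{k}$. When $C$ is large enough,
(\ref{Range}) gives $n\leq\kappa^{-1/2}$, so this is at most
$\kappa^{k/2}\leq\kappa^{kn/(2n_{0})}$.

It remains to remove the assumption of finite support. Take $N$ independent
samples from each $\mu_{i}$, and let $\hat\mu_{i}$ be their empirical measure.
Fix $\varepsilon>0$ with $2\varepsilon\leq\kappa^{b/2}-\kappa^{b}$ for
$1\leq b\leq n$. Let $V'$ be the span of a prescribed set of at most $n$ of the
samples from $\mu_{i}$. Conditioning on these samples and using Hoeffding's
inequality, we have
\[
\hat\mu_{i}(V')\leq\mu_{i}(V')+\varepsilon+n/N
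\]
except with probability $\exp(-2\varepsilon^{2}(N-n))$. There are at most
$n(N+1)^{n}$ choices of $i$ and of the set. Moreover, every subspace $V$
contains such a $V'$ with $\hat\mu_{i}(V')=\hat\mu_{i}(V)$. So, with probability
tending to one as $N\to\infty$, every $\hat\mu_{i}$ has subspace jump at most
$\sqrt{\kappa}$. Choosing the $i$th row from $\hat\mu_{i}$, independently for
each $i$, produces a matrix whose unconditional distribution is that of $A_{n}$.
We apply the finitely supported case, with $\sqrt{\kappa}$ in place of $\kappa$,
conditionally on the samples, and let $N\to\infty$. This proves the theorem,
with $C$ doubled and $c$ halved.\hfill$\blacksquare$

\section{Proofs in the cases of dependent entries and tensors}

\noindent\textbf{Proof of Theorem \ref{Dep}.} The matrix $A_{n}+M_{n}$ satisfies
the same hypothesis as $A_{n}$, so we may take $M_{n}=0$. Let $V$ be a subspace
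of codimension $b$, and let $V^{(j)}$ be its projection onto the first $j$
coordinates. There are exactly $b$ indices $j$ with
$\dim V^{(j)}=\dim V^{(j-1)}$. For each of them, the coordinate $x_{j}$ is a
fixed linear function of $x_{1},\ldots,x_{j-1}$ on $V$. We reveal the entries of
$X_{i}$ from left to right. Each of these $b$ equations then holds with
conditional probability at most $\kappa$. Thus $\kappa(X_{i})\leq\kappa$, and
Theorem \ref{Main} applies.\hfill$\blacksquare$

\medskip

\noindent\textbf{Proof of Proposition \ref{Ten}.} Let
$X=Y_{1}\otimes\cdots\otimes Y_{r}$ be one of the tensors, and let $s\geq1$ be
an integer. We show by induction on $r$ that
\begin{equation}
\codim V>r(s-1)N^{r-1}\quad\text{implies}\quad
\Pr\{X\notin V\}\geq(1-\kappa^{s})^{r}. \label{TenInd}
\end{equation}
For $r=1$ this follows from $\kappa(Y_{1})\leq\kappa$. Let $r\geq2$, and note
that the assumption on $V$ forces $s\leq N$. For $y\in\C^{N}$ put
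\[
V_{y}=\{x\in(\C^{N})^{\otimes(r-1)}:y\otimes x\in V\},
\]
and call $y$ \textit{bad} if $\codim V_{y}\leq(r-1)(s-1)N^{r-2}$. If there were
$N-s+1$ linearly independent bad vectors $y$, then $V$ would contain the direct
sum of the corresponding spaces $y\otimes V_{y}$. This would give
\[
\codim V\leq(s-1)N^{r-1}+N(r-1)(s-1)N^{r-2}=r(s-1)N^{r-1},
\]
contrary to the assumption. So the bad vectors lie in a subspace of codimension
at least $s$, and $Y_{1}$ is bad with probability at most $\kappa^{s}$. When
$Y_{1}$ is not bad, we apply the induction hypothesis to $V_{Y_{1}}$. This
proves (\ref{TenInd}).

Put $\lambda=1-(1-\kappa)^{r}$. We have $1-(1-\kappa^{s})^{r}\leq\lambda^{s}$.
To see this, take an $r\times s$ array of independent events of probability
$\kappa$. If all the events in some row occur, then some event occurs in every
column. For $V$ of codimension $b\geq1$, we take $s=\lceil b/(rN^{r-1})\rceil$
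in (\ref{TenInd}) and obtain $\Pr\{X\in V\}\leq\lambda^{b/(rN^{r-1})}$. Hence
$\kappa(X)\leq\kappa':=\lambda^{1/(rN^{r-1})}$. With $n=N^{r}$,
\[
n\log(1/\kappa')=\frac{N}{r}\log\frac{1}{\lambda}
\geq\frac{N(1-\kappa)^{r}}{r}\geq C\log^{3}n,
\]
and the result follows from Theorem \ref{Main}.\hfill$\blacksquare$

\end{document}
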